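# The Memory Required for Safe and Non-Conservative Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory a deterministic adaptive controller needs in order to be safe at all times and non-conservative in the limit, when no excitation is assumed. Consider integrator agents, each with $p$ unknown parameters that multiply a measured exogenous signal, and a desired position on the boundary of the safe set. Among locally Lipschitz controllers with a bounded state that may be reset periodically, convergence requires exactly $p$ states per agent, and safe convergence requires exactly $D_p=\lfloor (p+1)^2/4\rfloor$. For a sampled integrator with worst-case disturbances of size $\nu\le1/4$ and $p\ge2$, no safe controller with a bounded finite-dimensional state and a locally Lipschitz output recovers the known-parameter performance. Coming within $\varepsilon\le\nu$ of that performance takes $D_p\log_2(1/\nu)+\Theta((\nu/\varepsilon)^{(p-1)/2})+O(1)$ bits, plus $\log_2\log_2(1/\nu)$ when $p$ is even. Finally, for fully actuated, disturbance-free agents of any relative degree, with known parameter bounds and Lipschitz regressors, we construct a controller of quadratic order that safely follows a regular safe reference with a buffer that tends to zero.

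## I. Introduction

Multi-agent systems (MAS) often have to hold a formation next to obstacles while their dynamics are only partly known. Adaptive control compensates for the uncertainty in the limit, but constraints must also hold during the transient. The usual remedy is a safety buffer, which keeps the agents away from the boundary and so excludes positions that they could reach if the parameters were known. Classical adaptive control achieves exact tracking with one integrator per parameter and no excitation. It is natural to hope that the buffer can be removed on the same terms.

Solano-Castellanos, Fisher and Annaswamy [1] pursue this goal with a single adaptive law and a Control Barrier Function (CBF) filter on the reference model. They reduce the buffer at a time $\hat T$ by which the transients are assumed to have decayed. They leave open the removal of $\hat T$ and the extension to higher relative degree.

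Other approaches obtain some of the desired properties. The adaptive CBFs of [2], [3] are safe but conservative. The uncertainty bounds in [4], [5], [6] shrink as data arrive, and are shown to vanish under excitation. The error-based designs of [7] need no excitation and allow any relative degree, with a buffer that decays to a prescribed positive value. Exact tracking with few states is possible with discontinuous or unbounded gains [8], [9]. On the side of limitations, [10] shows that constraints can prevent a controller from collecting the information it needs. Memory lower bounds are known for streaming regression [11], for exact continuation of ridge regression [12], and for continual learning [13]. Those results concern algorithms whose output must fit past data, which a controller is not required to do.

This paper shows that the hope above is false in general, and determines what is needed instead. A safe controller whose buffer vanishes must store the *set* of parameters that the data have not excluded. For integrator agents driven by an exogenous regressor, with $p\ge2$, the minimal memory per agent is as follows.

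| Setting | Convergence only | Convergence and safety |
|---|---|---|
| Continuous time, no disturbance, periodic resets allowed | $p$ states | $\lfloor(p+1)^2/4\rfloor$ states |
| Sampled, bounded disturbance, known-parameter performance | at most $p$ states | no finite number of states |
| Sampled, bounded disturbance, within $\varepsilon$ of that performance | $O(\log(1/\varepsilon))$ bits | $\Theta(\varepsilon^{-(p-1)/2})$ bits as $\varepsilon\to0$ |

The first two rows concern locally Lipschitz controllers with bounded state. The third row needs no regularity. We also give a controller without resets for fully actuated, disturbance-free agents that follow a safe reference. It has a vanishing buffer, uses no $\hat T$, and allows any relative degree. On the integrator agents its order is asymptotically within a factor of two of the lower bound.

Section II collects preliminaries and Section III states the problem. Section IV contains the results and Section V an example. All proofs are in the appendix.

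## II. Preliminaries

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^p$, and $\partial=d/dt$. Positive constants $c,C$ may change from line to line. We write
$$D_p=\max_{0\le k\le p}k(p-k+1)=\lfloor (p+1)^2/4\rfloor .$$
For a compact set $K\subset\mathbb R^p$, let $m_K(\omega)=\min_{\vartheta\in K}\vartheta^T\omega$. Its width in the direction $\omega$ is $\operatorname{wid}_K(\omega)=-m_K(\omega)-m_K(-\omega)$. A convex body is a compact convex set with nonempty interior.

We use two classical results.

**Fact 1 (John [14]):** Every convex body $K\subset\mathbb R^p$ satisfies $g(\mathbb B/p)\subset K\subset g(\mathbb B)$ for some invertible affine map $g$.

**Fact 2 (Bronshtein [15]):** For $0<\varsigma\le1$, the convex functions on $[-1,1]^l$ that are bounded by $b$ and $b$-Lipschitz can be covered by $\exp(C\varsigma^{-l/2})$ sup-norm balls of radius $\varsigma$. Here $C$ depends only on $l$ and $b$.

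## III. The Control Problem

Consider $M$ agents with dynamics
$$y_i^{(r)}=A_ix_i+B\left[\Lambda_iu_i+\Xi_i\omega_i(x_i,t)\right].\tag{1}$$
Here $y_i,u_i\in\mathbb R^m$, and the state $x_i=(y_i,\dots,y_i^{(r-1)})$ and the regressor $\omega_i\in\mathbb R^p$ are measured. The matrix $B$ is known and invertible, while $A_i,\Lambda_i,\Xi_i$ are unknown.

**Assumption 1:** Bounds on $A_i$ and $\Xi_i$ are known. The matrix $\Lambda_i$ is diagonal, and its entries have known signs and magnitudes in a known interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.

**Assumption 2:** Each $\omega_i$ is bounded and Lipschitz in $(x_i,t)$, with known constants.

**Assumption 3:** Each safe set $\mathcal S_i=\{y:h_i(y)\ge0\}$ is compact, $h_i$ is smooth, and $\nabla h_i\ne0$ where $h_i=0$.

The problem is to keep $y_i(t)\in\mathcal S_i$ at all times and to converge to a desired position $y_i^\star\in\mathcal S_i$. Positions on the boundary are allowed, so a persistent buffer is not acceptable. We prove the memory bounds on the following two elementary models.

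### A. Integrator Agents

Consider the scalar case
$$y_i^{(r)}=u_i+\theta_i^T\omega_i(t),\qquad x_i(0)=0,\qquad \mathcal S_i=[0,2],\qquad y_i^\star=0 .\tag{2}$$
The parameters $\theta_1,\dots,\theta_M\in\mathbb B$ are arbitrary. The regressors are arbitrary smooth signals with $|\omega_i|\le1$ and $|\dot\omega_i|\le1$. Bold symbols collect the variables of all agents.

**Definition 1:** A *controller of order $N$* for (2) is a system
$$\dot\xi=F(t,\xi,\mathbf x,\boldsymbol\omega),\qquad \mathbf u=G(t,\xi,\mathbf x,\boldsymbol\omega),\qquad \xi\in\mathbb R^N,\tag{3}$$
with a fixed initial state. The maps $F,G$ are piecewise continuous in $t$. They are bounded and Lipschitz on bounded sets of their other arguments, uniformly in $t$. At each integer time, $\xi$ may be reset to an arbitrary function of all past measurements.

The controller is *regulating* if, for all admissible parameters and regressors, the solution exists for all time, $\xi$ is bounded and $\mathbf x(t)\to0$. It is *safe* if always $y_i(t)\in\mathcal S_i$.

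The controller may be centralized, and the bound on $\xi$ may depend on the trajectory. Allowing resets makes the lower bounds stronger, since a supervisor with unlimited memory may then retune the controller once per unit of time.

### B. A Sampled Agent with a Disturbance

Consider
$$y_{k+1}=y_k+u_k+\theta^T\omega_k+w_k,\qquad y_0=0,\tag{4}$$
where $\theta,\omega_k\in\mathbb B$ and $|w_k|\le\nu$ are arbitrary, and $\nu\in(0,1/4]$ is known. A controller has a state set $Q$, a fixed initial state, and maps
$$u_k=G_k(q_k,y_k,\omega_k),\qquad q_{k+1}=F_k(q_k,y_k,\omega_k,y_{k+1}).\tag{5}$$
It is *safe* if always $y_k\ge0$.

When $\theta$ is known, the input $u_k=-y_k+\nu-\theta^T\omega_k$ keeps $y_k$ in $[0,2\nu]$. No shorter interval can be guaranteed.

**Definition 2:** The controller (5) has *excess* $\varepsilon\ge0$ if every trajectory satisfies
$$\limsup_{k\to\infty}|y_k-\nu|\le\nu+\varepsilon .\tag{6}$$
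It has *order $N$* if $Q\subset\mathbb R^N$, $q_k$ is bounded along every trajectory, and $G_k$ is Lipschitz in $(q,y)$ on bounded sets, uniformly in $k$ and $\omega$. If $Q$ is finite, the controller *uses $\log_2|Q|$ bits*, and its maps may be arbitrary.

## IV. Memory of Safe and Stable Adaptive Controllers

Section IV-A determines the minimal order without disturbances. Section IV-B treats disturbances, and Section IV-C constructs a controller for (1).

### A. The Minimal Order

**Theorem 1:** For the agents (2) and all $M,r,p\ge1$:

1. A regulating controller of order $N$ exists if and only if $N\ge Mp$.
2. A safe regulating controller of order $N$ exists if and only if $N\ge MD_p$.

*Proof:* See Appendix A.

**Corollary 1:** For every regulating controller for (2) there is $c>0$ with the following property. For every $T$, some admissible parameters and regressors give $|y_1(t)|\ge c$ at a time $t>T$.

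*Proof:* See Appendix B.

**Remark 1:** Corollary 1 shows that, for small tolerances, a settling time like the $\hat T$ of [1] cannot be obtained from bounds on the parameters and regressors alone. Changing the adaptive law within Definition 1 does not help.

**Remark 2:** Theorem 1 is an internal model principle in the spirit of [16]. If the regressor has stayed in a $k$-dimensional subspace, the parameters consistent with the data lie in an affine subspace of codimension $k$. Such subspaces form a family of dimension $k(p-k+1)$. The controller must cancel the uncertainty exactly in the directions it has seen, and must stay cautious in all others. Its state therefore has to determine the affine subspace. The counting is related to the Grassmannian packing in [11], and the test histories resemble the locking sequences of [17].

**Remark 3:** The lower bound treats $\omega_i$ as a signal that the controller can measure but cannot predict or shape. It does not cover a regressor that is a fixed function of the controlled state, which could be excited by probing. It also does not cover the discontinuous or unbounded gains of [8], [9]. Theorem 3 below places no restriction on the gain.

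### B. Bounded Disturbances

With a disturbance of any positive size, the consistent parameters form a general convex set, and no finite order is enough.

**Theorem 2:** For the agent (4) with $p\ge2$:

1. No safe controller of finite order has excess zero.
2. Excess zero is attained by a controller of order $p$ if safety is not required. It is also attained by a safe controller whose state is a convex set.

*Proof:* See Appendix C.

The controllers in the second part are the standard dead-zone and set-membership designs [20], [21]. They show that the obstruction is caused by safety and limited memory together.

The next result gives the cost of a positive excess. For $0<t\le1/2$ let
$$H(t)=D_p\log_2\frac1t+\begin{cases}\log_2\log_2(1/t),&p\text{ even},\\0,&p\text{ odd}.\end{cases}\tag{7}$$

**Theorem 3:** Let $p\ge2$ and $0<\varepsilon\le\nu\le1/4$. Let $\mathsf b(\nu,\varepsilon)$ be the least number of bits used by a safe controller for (4) with excess $\varepsilon$. There are $c,C>0$, depending only on $p$, such that
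$$c\left(\frac\nu\varepsilon\right)^{\frac{p-1}2}-C\;\le\;\mathsf b(\nu,\varepsilon)-H(\nu)\;\le\;C\left(\frac\nu\varepsilon\right)^{\frac{p-1}2}.\tag{8}$$
If safety is not required, $p\log_2(3/\varepsilon)$ bits suffice.

*Proof:* See Appendix D.

**Remark 4:** The term $H(\nu)$ pays for an ellipsoid that locates the consistent set up to a constant factor. The other term pays for the shape of the set inside that ellipsoid. The upper bound combines ellipsoidal bounding [20] with Dudley's test points [18], in a two-level scheme like that of $\varepsilon$-kernels [19]. Only the memory carried between samples is counted, and no claim is made about computation time.

**Remark 5:** Part 1 of Theorem 2 remains true if the controller only has to work for persistently exciting regressors (see Appendix C). It does rely on the disturbance being worst-case.

### C. Safe and Stable Formation Control with a Vanishing Buffer

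We return to (1). As in [1], the formation is planned on a reference model without uncertainty. Here the reference needs no buffer and may touch the boundary.

**Assumption 4:** Agent $i$ receives a reference $\zeta_i(t)\in\mathcal S_i$ and its derivatives up to order $r$. These are bounded and Lipschitz, with known constants. The reference state $z_i=(\zeta_i,\dots,\zeta_i^{(r-1)})$ satisfies $z_i(0)=x_i(0)$.

We drop the index $i$. After replacing $y$ by $B^{-1}y$ and changing the signs of some inputs, we may assume that $B=I$ and that $\Lambda$ has positive entries $\lambda_j$. Then
$$y^{(r)}=\Theta\varphi(u),\qquad \Theta=[A\ \ \Lambda\ \ \Xi],\qquad\varphi(u)=(x,u,\omega)\in\mathbb R^d,\tag{9}$$
where $d=m(r+1)+p$. The rows $\theta_j$ of $\Theta$ satisfy $|\theta_j|\le R$ for a known $R$.

*1) Adaptive law.* We use least squares:
$$\begin{aligned}\dot\psi&=-\psi+\varphi(u),&\dot y_f&=Y:=y^{(r-1)}-y_f,\\ \dot P&=-P\psi\psi^TP,&\dot{\hat\Theta}&=(Y-\hat\Theta\psi)\psi^TP,\end{aligned}\tag{10}$$
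with $\psi(0)=0$, $y_f(0)=y^{(r-1)}(0)$, $P(0)=I$ and $\hat\Theta(0)=0$. As in [5], the matrix $P$ describes the remaining uncertainty.

*2) Safety buffer.* Fix $\bar u>0$. Let $\lambda^+(\tau)=\max\{\underline\lambda\tau,\bar\lambda\tau\}$ and $\lambda^-(\tau)=\min\{\underline\lambda\tau,\bar\lambda\tau\}$. Define
$$\begin{aligned}a_j^+(u_j)&=\min_{|v|\le\bar u}\big\{\hat\theta_j\varphi(v)+R|P\varphi(v)|+\lambda^+(u_j-v_j)\big\},\\ a_j^-(u_j)&=\max_{|v|\le\bar u}\big\{\hat\theta_j\varphi(v)-R|P\varphi(v)|+\lambda^-(u_j-v_j)\big\}.\end{aligned}\tag{11}$$
These will be upper and lower bounds on $y_j^{(r)}$. Their midpoint and the buffer are
$$\hat a(u)=\tfrac12\big(a^+(u)+a^-(u)\big),\qquad\upsilon(u)=\tfrac12\big|a^+(u)-a^-(u)\big|.\tag{12}$$
For a gain $\alpha>0$, the buffer drives the filter
$$\dot\sigma=-\alpha\sigma+\upsilon(u),\qquad(\partial+1)^{r-1}\rho=\sigma,\tag{13}$$
which has zero initial conditions.

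*3) Control input.* Let $\gamma=(\bar\lambda-\underline\lambda)/(\bar\lambda+\underline\lambda)<1$, and choose $\kappa>1$ with $\kappa\gamma<1$. Let $\mathsf n$ be a smooth vector field with $|\mathsf n|\le1$ that equals $\nabla h/|\nabla h|$ near the boundary of $\mathcal S$. The agent tracks a reference that is shifted inward, with errors
$$e=y-\zeta-\kappa\rho\,\mathsf n(\zeta),\qquad s=(\partial+1)^{r-1}e .\tag{14}$$
By the Leibniz rule,
$$\dot s=y^{(r)}-\kappa\dot\sigma\,\mathsf n(\zeta)-b.\tag{15}$$
Both $s$ and $b$ are known smooth functions of $x$, $z$, $\zeta^{(r)}$ and $\rho,\dots,\rho^{(r-1)}$. These functions do not depend on $\alpha$ or $\bar u$. The input is the solution of
$$\hat a(u)=b-\alpha s+\kappa\big(\upsilon(u)-\alpha\sigma\big)\mathsf n(\zeta).\tag{16}$$

**Theorem 4:** Let Assumptions 1–4 hold. Then (16) has a unique solution, which is locally Lipschitz in the states and measured signals. There is $\bar u$, and for every $\varepsilon>0$ there is $\alpha$, both determined by the known data, such that every agent satisfies:

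1. All signals are bounded, and $y(t)\in\mathcal S$, $|u(t)|\le\bar u$ and $|x(t)-z(t)|\le\varepsilon$ for all $t\ge0$.
2. $\upsilon\to0$ and $x-z\to0$. Moreover, for a constant $C$ determined by the known data and $\varepsilon$,
$$\int_0^\infty\big(\upsilon^4+|x-z|^4\big)\,dt\le C.\tag{17}$$

In particular, if the references converge to a formation, then so do the agents, even when that formation lies on the boundaries of the safe sets.

*Proof:* See Appendix E.

**Remark 6:** By (17), the buffer exceeds a level $\delta$ for a total time of at most $C\delta^{-4}$. This takes the place of $\hat T$. The total duration of the transients is bounded in advance, although by Corollary 1 the time at which they occur is not.

**Remark 7:** The adaptive layer adds no communication to that of the reference model. Convergence of the reference is a separate, known-parameter problem that the theorem does not address.

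**Remark 8:** The controller has $d(d+3)/2+m(d+1)+r$ states per agent. Applied to (2) with $\zeta_i\equiv0$, it satisfies Definition 1 and uses no resets. For fixed $r$, the minimal order *without resets* therefore lies between $MD_p$ and $M(p^2/2+O(p))$. We have not determined its exact value.

## V. Example

Take (2) with $r=1$. The architecture of [1] then has $p+3$ states per agent: one for the reference model and $p+2$ adaptive gains. Since $D_p>p+3$ for $p\ge5$, no choice of adaptive laws, buffer schedule or safety filter within Definition 1 makes that architecture both safe and regulating for such $p$. This is consistent with [1] and [7], which retain a positive final buffer.

With $p=20$ basis functions, regulation needs 20 states per agent and safe regulation needs 110. The controller of Theorem 4 uses 299 and needs no resets. For the sampled agent (4), two parameters already rule out every finite order.

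## VI. Conclusions

We studied whether safe adaptive control can lose its conservatism without excitation. For fully actuated, disturbance-free agents that follow a safe reference, it can, for any relative degree and without a known settling time. The cost is memory. On integrator agents with exogenous regressors, safety raises the minimal order from linear to quadratic in the number of parameters. With sampling, worst-case disturbances and at least two parameters, no finite order suffices, and Theorem 3 gives the tradeoff between bits and conservatism.

The exact order without resets remains open. So do the corresponding questions for randomized controllers and stochastic disturbances.

## Appendix

### A. Theorem 1

**Lemma 1:** Let $\mathcal A\subset\mathbb R^D$ have positive Lebesgue measure, and assign to each $a\in\mathcal A$ a bounded sequence $\xi_a(n)\in\mathbb R^N$. Suppose that for every $R$ there is $c_R>0$ such that
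$$\liminf_{n\to\infty}|\xi_a(n)-\xi_{a'}(n)|\ge c_R\|a-a'\|_\infty\tag{18}$$
whenever both sequences are bounded by $R$. Then $N\ge D$.

*Proof:* Let $\mathcal A_R$ be the set of $a$ whose sequence is bounded by $R$. Take a finite $\varsigma$-separated subset of $\mathcal A_R$, with $\varsigma\le1$. At a common large $n$, the corresponding points $\xi_a(n)$ are $c_R\varsigma/2$-separated in a ball of radius $R$. The subset therefore has at most $C\varsigma^{-N}$ elements, with $C$ independent of $\varsigma$.

It follows that $\mathcal A_R$ is covered by $C\varsigma^{-N}$ cubes of side $2\varsigma$. If $N<D$, every $\mathcal A_R$ is a null set. This contradicts $\mathcal A=\bigcup_{R\in\mathbb N}\mathcal A_R$. ∎

**Necessity.** Fix a regulating controller and $k\in\{1,\dots,p\}$. States at integer times are taken after the reset.

*Step 1: test histories.* Let $\mathcal A$ consist of all $a=(X_i,b_i)_{i=1}^M$ with $X_i\in\mathbb R^{k\times(p-k)}$, $\|X_i\|_F\le1$, $b_i\in\mathbb R^k$ and $|b_i|\le1/3$. This set has positive measure in dimension $Mk(p-k+1)$. Define
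$$V_a=\{\boldsymbol\theta\in\mathbb B^M:[I\ \ X_i]\theta_i=b_i\text{ for all }i\}.$$
It contains the parameters $\theta_i=(b_i-X_is_i,\,s_i)$ for all $|s_i|\le1/3$.

Fix a smooth function $\beta$ that is positive on $(0,1)$, vanishes elsewhere, and satisfies $|\beta|,|\dot\beta|\le1/2$. The *pulse $(a,j)$* on $[n,n+1]$ is the regressor $\omega_i(t)=\beta(t-n)v_{ij}$, where $v_{ij}^T$ is row $j$ of $[I\ \ X_i]$. Every concatenation of pulses is admissible.

During the pulse $(a,j)$ we have $\theta_i^T\omega_i=\beta(t-n)b_{ij}$ for all $\boldsymbol\theta\in V_a$. Hence a sequence of pulses with the same $a$ produces the same closed-loop trajectory for every $\boldsymbol\theta\in V_a$.

Construct such a sequence by choosing, at each integer $n$, the $j$ that maximizes $\max_{[n,n+1]}|\mathbf x|$. Call this maximum $\epsilon_a(n)$, and call the resulting trajectory $\chi_a=(\mathbf x_a,\xi_a)$. Since the controller is regulating, $\xi_a$ is bounded and $\epsilon_a(n)\to0$. By construction, *every* pulse $(a,j)$ applied at time $n$ to this history keeps $|\mathbf x|\le\epsilon_a(n)$ on $[n,n+1]$.

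*Step 2: a pulse that separates two histories.* Let $a\ne a'$, with $\xi_a$ and $\xi_{a'}$ bounded by $R$ at integer times. Let $\varsigma=\|a-a'\|_\infty$ be attained in row $j$ of agent $i$. Exchanging $a$ and $a'$ if necessary, assume that $b'_{ij}\le b_{ij}$.

Take $\boldsymbol\vartheta\in V_{a'}$ of the form $\vartheta_l=(b_l'-X_l's_l,\,s_l)$, and put
$$\delta_l=v_{lj}^T\vartheta_l-b_{lj}=\big(b'_l-b_l+(X_l-X_l')s_l\big)_j .$$
Set $s_l=0$ for $l\ne i$. If the maximal entry belongs to $b_i$, set $s_i=0$. Otherwise let $s_i$ be $\pm1/3$ times the corresponding coordinate vector, with the sign that makes its contribution negative. In both cases
$$\delta_i\le-\varsigma/3,\qquad|\delta|\le2\sqrt M\,\varsigma .\tag{19}$$

*Step 3: comparison.* At a large integer time $n$, apply the pulse $(a,j)$ to both histories. Use a parameter in $V_a$ for the first and $\boldsymbol\vartheta$ for the second. Both continuations, denoted by $\chi$ and $\chi'$, are admissible closed-loop trajectories. They obey the same equations except for the forcing $\delta\beta$.

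Let $L\ge1$ be a bound and a Lipschitz constant for the closed-loop vector field on $|\chi|\le R+2$, valid for all admissible parameters and regressors. For large $n$, both continuations start in $|\chi|\le R+1$, and so they stay in the larger ball for a time $1/L$.

Write $\Delta=\chi'-\chi$, and let $\beta_l$ be the $l$-fold integral of $\beta$ from $0$. Gronwall's inequality gives
$$|\Delta(n+t)|\le3\big(|\Delta(n)|+|\delta|\beta_1(t)\big),\qquad0\le t<1/L .$$
Also $(y_i'-y_i)^{(r)}\le L|\Delta|+\delta_i\beta$. Integrating $r$ times gives
$$(y_i'-y_i)(n+\tau)\le C|\Delta(n)|+3L|\delta|\beta_{r+1}(\tau)+\delta_i\beta_r(\tau).$$
Take $\tau=1/(36L\sqrt M)$. Since $\beta_{r+1}(\tau)\le\tau\beta_r(\tau)$, (19) yields
$$(y_i'-y_i)(n+\tau)\le C|\Delta(n)|-\tfrac16\varsigma\,\beta_r(\tau).\tag{20}$$
For the given $R$, the constants $C$ and $\beta_r(\tau)>0$ do not depend on $a$, $a'$ or $n$.

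*Step 4: conclusion.* We have $y_i(n+\tau)\le\epsilon_a(n)\to0$, and $\mathbf x_a(n),\mathbf x_{a'}(n)\to0$. If the controller is safe, then $y_i'(n+\tau)\ge0$, so (20) implies (18). Lemma 1 gives $N\ge Mk(p-k+1)$. Maximizing over $k$ gives $N\ge MD_p$.

Without safety, take $k=p$. The pulses then do not depend on $a$, so $y_i'(n+\tau)\ge-\epsilon_{a'}(n)\to0$. The same argument gives $N\ge Mp$.

**Sufficiency.** It is enough to treat one agent. Let $W_0=\{0\}$, and let $W_n=\operatorname{span}\{\omega(t):t\le n\}$ for $n\ge1$. Let $\Pi_n$ be the orthogonal projection onto $W_n$. The vector $\hat\theta_n=\Pi_n\theta$ is determined by past data, because $\theta^T\omega=y^{(r)}-u$. On $[n,n+1)$ apply
$$u=-\sum_{l<r}\binom rl y^{(l)}-\hat\theta_n^T\omega+|(I-\Pi_n)\omega| .\tag{21}$$
Then
$$(\partial+1)^ry=\theta^T(I-\Pi_n)\omega+|(I-\Pi_n)\omega|\in[0,2].$$
The impulse response of $(\partial+1)^{-r}$ is nonnegative and has integral one, so $y\in[0,2]$. The increasing subspaces $W_n$ are eventually constant. From then on $(I-\Pi_n)\omega=0$, and so $x\to0$.

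Omitting the last term of (21) gives a regulating controller with state $\hat\theta_n\in\mathbb R^p$. This proves part 1.

For part 2 we must encode $(\Pi_n,\hat\theta_n)$ in $\mathbb R^{D_p}$. Let $k=\dim W_n$. Take a $k\times p$ basis matrix of $W_n$ and multiply it by the inverse of a $k\times k$ submatrix of largest absolute determinant. The result $Z$ has $k$ columns that form the identity. By Cramer's rule its other entries lie in $[-1,1]$.

These entries, together with $Z\theta\in[-\sqrt p,\sqrt p]^k$, form a point in a box of dimension $k(p-k+1)\le D_p$. On this box,
$$\Pi_n=Z^T(ZZ^T)^{-1}Z,\qquad\hat\theta_n=Z^T(ZZ^T)^{-1}(Z\theta)$$
are smooth functions. Place the finitely many boxes, one for each set of columns, at positive distances from each other in $\mathbb R^{D_p}$. The decoding maps are Lipschitz on the union, and they extend componentwise to Lipschitz maps on $\mathbb R^{D_p}$. With $F=0$ and resets to the current code, (21) satisfies Definition 1. ∎

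### B. Corollary 1

The trajectory with $\boldsymbol\omega\equiv0$ is bounded and does not depend on the parameters. At any integer time $n$, apply $\omega_1=\beta(t-n)v$ for a unit vector $v$, and keep the other regressors zero. Compare the parameters $\theta_1=0$ and $\theta_1=-v$.

Step 3 of Appendix A applies with $\Delta(n)=0$ and $\varsigma=1$, where $R$ bounds the whole unforced trajectory. By (20), one of the two continuations has $|y_1(n+\tau)|\ge\beta_r(\tau)/12$. This bound does not depend on $n$. ∎

### C. Theorem 2

Write $o_k=y_{k+1}-y_k-u_k=\theta^T\omega_k+w_k$. Along a trajectory, let
$$\Psi_k(\omega)=y_k+G_k(q_k,y_k,\omega).$$

**Lemma 2:** Consider a safe controller with excess $\varepsilon\in[0,\nu]$. Let $K\subset\mathbb B$ be a convex body, and let $\Omega_K=\{\omega\in\mathbb B:\operatorname{wid}_K(\omega)\le\nu\}$. There is an admissible trajectory along which
$$\inf_{\mathbb B}(\Psi_k+m_K)\ge\nu\ \text{ for all }k,\qquad\limsup_{k\to\infty}\,\sup_{\Omega_K}(\Psi_k+m_K)\le\nu+2\varepsilon .\tag{22}$$
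If $\varepsilon>0$, the trajectory can be chosen with all $y_k\in\varepsilon\mathbb Z$.

*Proof:* At time $k$ let $s_k=\min\{1,\sup_{\Omega_K}(\Psi_k+m_K)\}$. Choose $\omega_k\in\Omega_K$ with $(\Psi_k+m_K)(\omega_k)\ge s_k-1/(k+1)$. Then choose
$$o_k\in m_K(\omega_k)+[\nu-\varepsilon,\nu].$$
If $\varepsilon>0$, make this choice so that $y_{k+1}=\Psi_k(\omega_k)+o_k\in\varepsilon\mathbb Z$.

For every $\vartheta\in K$ we have $o_k-\vartheta^T\omega_k\in[-\varepsilon,\nu]$. The trajectory is therefore admissible for every parameter in $K$.

At time $k$ the history could instead be continued with any $\omega\in\mathbb B$, with a parameter in $K$ that minimizes $\vartheta^T\omega$, and with $w_k=-\nu$. Safety of this continuation is the first inequality in (22).

Along the constructed trajectory, $y_{k+1}\ge s_k-1/(k+1)+\nu-\varepsilon$. By (6), $\limsup s_k\le\nu+2\varepsilon<1$. This gives the second inequality. ∎

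We also need a standard family of convex bodies [15], [18]. For $0<\varsigma\le1/2$, a maximal $\sqrt{2\varsigma}$-separated subset of the unit sphere consists of $\ell\ge c\varsigma^{-(p-1)/2}$ vectors $v_l$, with pairwise inner products at most $1-\varsigma$. For $a\in[0,\varsigma]^\ell$, let $J_a$ be the convex hull of $(1-\varsigma)\mathbb B$ and the points $(1-\varsigma+a_l)v_l$. Then
$$\tfrac12\mathbb B\subset J_a\subset\mathbb B,\qquad\max_{z\in J_a}v_l^Tz=1-\varsigma+a_l .\tag{23}$$

**Part 1.** Suppose that a safe controller of order $N$ has excess zero. Apply Lemma 2 to $K=\frac\nu2J_a$, for which $\Omega_K=\mathbb B$. By (22) and (23),
$$\Psi_k^a(-v_l)\to\nu+\tfrac\nu2(1-\varsigma+a_l)\qquad\text{for every }l .$$
Since $G_k$ is Lipschitz on bounded sets, the bounded sequences $(q_k^a,y_k^a)\in\mathbb R^{N+1}$ satisfy (18). Lemma 1 gives $N+1\ge\ell$. For $p\ge2$ this fails when $\varsigma$ is small.

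To obtain Remark 5, use the choice of $\omega_k$ in Lemma 2 only at even times, and cycle through the coordinate vectors at odd times. This is allowed because $\Omega_K=\mathbb B$. The regressor is then persistently exciting, and the argument applies along the even times.

**Part 2.** Let $u_k=-y_k+\nu-\hat\theta_k^T\omega_k$ and $\hat\theta_{k+1}=\hat\theta_k+\delta_k\omega_k$, where $\delta_k$ is $y_{k+1}-\nu$ minus its projection onto $[-\nu,\nu]$. We have $y_{k+1}-\nu=(\theta-\hat\theta_k)^T\omega_k+w_k$, so $\delta_k(\theta-\hat\theta_k)^T\omega_k\ge\delta_k^2$. Hence
$$|\hat\theta_{k+1}-\theta|^2\le|\hat\theta_k-\theta|^2-\delta_k^2 .$$
Thus $\hat\theta_k$ is bounded and $\delta_k\to0$, which is excess zero.

For the safe controller, let $V_0=\mathbb B$ and $V_{k+1}=\{\vartheta\in V_k:|\vartheta^T\omega_k-o_k|\le\nu\}$. Apply $u_k=-y_k+\nu-m_{V_k}(\omega_k)$. Since $\theta\in V_k$,
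$$0\le y_{k+1}=\nu+o_k-m_{V_k}(\omega_k)\le2\nu+m_{V_{k+1}}(\omega_k)-m_{V_k}(\omega_k).$$
Nested nonempty compact sets converge in the Hausdorff metric, so the last difference tends to zero. ∎

### D. Theorem 3

All constants here depend only on $p$, and $\eta=\varepsilon/\nu\le1$.

Let $\mathsf G(s,b)$ be the set of affine maps $g(z)=Tz+z_0$ with $|z_0|\le b$ and all singular values of $T$ in $[s,b]$. For $\lambda>1$ let
$$\mathsf U_\lambda=\{g:g(\mathbb B)\cup g^{-1}(\mathbb B)\subset\lambda\mathbb B\}.$$
This is a compact symmetric neighborhood of the identity in the affine group. Let $\Gamma(s,b)$ be a maximal subset of $\mathsf G(s,b)$ such that $g^{-1}g'\notin\mathsf U_{21}$ for any two distinct elements.

**Lemma 3:** If $0<s\le b/2$, then $\log_2|\Gamma(s,b)|=H(s/b)+O(1)$.

*Proof:* The measure $\mu=|\det T|^{-p-1}dT\,dz_0$ is left invariant. In particular $\mu(\mathsf G(s,b))=\mu(\mathsf G(t,1))$, where $t=s/b$. In singular value coordinates this is a constant multiple of
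$$\int_{1\ge\sigma_1\ge\dots\ge\sigma_p\ge t}\ \prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{-p-1}\,d\sigma .\tag{24}$$
The integrand is at most $\prod_i\sigma_i^{p-2i-1}$. We have $\sum_{2i>p}(2i-p)=D_p$, and an index with $2i=p$ contributes a logarithm. Hence (24) is at most $C2^{H(t)}$.

For a lower bound at small $t$, restrict the singular values as follows:

- $\sigma_i\in[4^{-i},2\cdot4^{-i}]$ if $2i<p$;
- $\sigma_i\in[4^pt,4^{-p}]$ if $2i=p$;
- $\sigma_i\in[4^{p-i}t,2\cdot4^{p-i}t]$ if $2i>p$.

Consecutive ratios are then at least two, so the integrand is at least $c\prod_i\sigma_i^{p-2i-1}$. Thus (24) is at least $c2^{H(t)}$. For the remaining $t\le1/2$, it is bounded below by a positive constant.

By maximality, the sets $g\mathsf U_{21}$ with $g\in\Gamma(s,b)$ cover $\mathsf G(s,b)$. Since $\mathsf U_2\mathsf U_2\subset\mathsf U_{21}$, the sets $g\mathsf U_2$ are disjoint. They lie in $\mathsf G(s/2,3b)$. Comparing measures proves the lemma. ∎

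**Lower bound.** If $\eta\le1/14$, let $\mathcal J$ consist of the bodies $J_a$ in (23) with $\varsigma=7\eta$ and $a\in\{0,\varsigma\}^\ell$. Otherwise let $\mathcal J=\{\mathbb B\}$. In both cases $\log_2|\mathcal J|\ge c\eta^{-(p-1)/2}-C$.

For each pair $(g,J)\in\Gamma(\nu,1/2)\times\mathcal J$, apply Lemma 2 to $K=g(J)\subset\mathbb B$. There are finitely many pairs. So at some common time $k$, all these trajectories satisfy $y_k\le4\nu$ and $\sup_{\Omega_K}(\Psi_k+m_K)\le\nu+3\varepsilon$.

Suppose that the trajectories of $K=g(J)$ and $K'=g'(J')$ have the same $(q_k,y_k)$. They then have the same $\Psi_k$, and (22) gives $m_K-m_{K'}\le3\varepsilon$ on $\Omega_K$.

The body $K$ contains a ball of radius $\nu/2$, so every $\omega$ with $\operatorname{wid}_K(\omega)=\nu$ belongs to $\Omega_K$. By homogeneity, $m_{K'}\ge m_K-3\eta\operatorname{wid}_K$ everywhere. This means that $K'\subset K+3\eta(K-K)$. Hence
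$$g^{-1}g'(J')\subset J+6\eta\mathbb B\subset7\mathbb B,\tag{25}$$
and the same holds with the two pairs exchanged.

An affine map that sends $\frac12\mathbb B$ into $7\mathbb B$ sends $\mathbb B$ into $21\mathbb B$. So $g^{-1}g'\in\mathsf U_{21}$, and therefore $g=g'$. Now (25) shows that $J$ and $J'$ are within Hausdorff distance $6\eta$, and (23) forces $J=J'$.

Different pairs thus give different values of $(q_k,y_k)$. There are at most $5/\eta$ possible values of $y_k\in\varepsilon\mathbb Z\cap[0,4\nu]$. Consequently
$$\log_2|Q|\ge H(\nu)+c\eta^{-(p-1)/2}-\log_2(5/\eta)-C .$$
Since $p\ge2$, the logarithm is absorbed by changing $c$ and $C$.

**Upper bound.** Let $\mathcal E$ consist of the maps $z\mapsto g(21z)$ with $g\in\Gamma(\nu,2p)$. By Lemma 3, $\log_2|\mathcal E|\le H(\nu)+C$.

Let $K\subset2\mathbb B$ be a convex body that contains a ball of radius $\nu$. The map given by Fact 1 lies in $\mathsf G(\nu,2p)$, and hence in $g\mathsf U_{21}$ for some $g\in\Gamma(\nu,2p)$. We can therefore fix $g_K\in\mathcal E$ with
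$$K\subset g_K(\mathbb B),\qquad\operatorname{vol}g_K(\mathbb B)\le(441p)^p\operatorname{vol}K .\tag{26}$$

Let $C_0\ge2$ be a constant chosen below, and let $\varsigma=\eta/(2C_0)$. Let $a_1,\dots,a_\ell$ be a $\sqrt\varsigma$-net of the sphere of radius two, with $\ell\le C\varsigma^{-(p-1)/2}$.

*The controller.* Its state consists of a map $g(z)=Tz+z_0$ in $\mathcal E$ and radii $\varrho_1,\dots,\varrho_\ell\in\varsigma\mathbb Z$. Initially $g=g_{2\mathbb B}$ and all radii are zero. Define
$$Z=\{z\in\mathbb B:|z-a_l|\ge\varrho_l\text{ for all }l\},\qquad u_k=-y_k+\nu-m_{g(Z)}(\omega_k).$$
After $o_k$ is observed, the state is updated as follows.

(a) If $|T^T\omega_k|\ge C_0\nu$, reset the radii to zero and replace $g$ by $g_K$, where
$$K=g(\mathbb B)\cap2\mathbb B\cap\{\vartheta:|\vartheta^T\omega_k-o_k|\le2\nu\}.$$

(b) If $0<|T^T\omega_k|<C_0\nu$, write the inequality $\omega_k^Tg(z)\ge o_k-\nu$ as $v^Tz\le b$, with $v=-T^T\omega_k/|T^T\omega_k|$. Replace each $\varrho_l$ by $\max\{\varrho_l,\ \varsigma\lfloor(v^Ta_l-b)/\varsigma\rfloor\}$.

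(c) If $\omega_k=0$, keep the state.

*Safety.* By induction, $\theta+\nu\mathbb B\subset g(\mathbb B)$. Indeed, the set $K$ in (a) contains this ball, which also shows that $g_K$ is defined. Let $z^*=g^{-1}(\theta)$. In (b) we have $v^Tz^*\le b$, so $|a_l-z^*|\ge v^Ta_l-b$. Hence $z^*\in Z$ at all times. This gives $\varrho_l\le3$ and $y_{k+1}\ge\nu+w_k\ge0$.

*Excess.* In (a), $\operatorname{vol}K\le(C/C_0)\operatorname{vol}g(\mathbb B)$. By (26), we can choose $C_0$ so that each such update at least halves the volume of $g(\mathbb B)$. That volume is never less than $\operatorname{vol}(\nu\mathbb B)$, so (a) occurs finitely often. In (c) we have $y_{k+1}\le2\nu$.

Suppose that $y_{k+1}>2\nu+\varepsilon$ in case (b). Let $\bar z\in Z$ minimize $\omega_k^Tg(z)$. Then
$$v^T\bar z-b=\frac{y_{k+1}-2\nu}{|T^T\omega_k|}>2\varsigma .$$
The ray from $\bar z$ in the direction $v$ meets the sphere of radius two at distance at least one. Take $a_l$ within $\sqrt\varsigma\le1/2$ of that point. Then $a_l-\bar z=tv+v'$ with $t\ge1/2$, $v'\perp v$ and $|v'|^2\le\varsigma$. It follows that
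$$\varrho_l\le|a_l-\bar z|\le t+\varsigma,\qquad v^Ta_l-b>t+2\varsigma\ge\varrho_l+\varsigma .$$
So $\varrho_l$ increases by at least $\varsigma$. After the last update (a), this can happen only finitely often. The controller therefore has excess $\varepsilon$.

*Number of states.* Every reachable vector of radii has the form $\varrho_l=\varsigma\lfloor f(a_l)/\varsigma\rfloor$. Here $f$ is the maximum of $0$ and finitely many functions $v^Ta-b$ with $|v|=1$ and $b\ge-1$.

Cover the sphere of radius two by $2p$ smooth charts $\Phi$ defined on $[-1,1]^{p-1}$. For a fixed large $C$, each function $f(\Phi(s))+C|s|^2$ is a maximum of convex functions, and so is convex. These functions are also uniformly bounded and uniformly Lipschitz.

By Fact 2, the restrictions of all such $f$ to the sphere fall into $\exp(C\varsigma^{-(p-1)/2})$ classes of sup-norm diameter at most $2\varsigma$. Each class produces at most $3^\ell$ vectors of radii. Taking $Q$ to be the set of reachable states gives the upper bound in (8).

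**Without safety.** Order an $\varepsilon$-net of $\mathbb B$ with at most $(3/\varepsilon)^p$ points. Use the current point $\hat\theta$ in $u_k=-y_k+\nu-\hat\theta^T\omega_k$. Move to the next point whenever $|y_{k+1}-\nu|>\nu+\varepsilon$, as in switching control [22]. The search never passes a point within $\varepsilon$ of $\theta$. So it stops, and (6) holds. ∎

### E. Theorem 4

*Step 1: the input is well defined.* The functions $\lambda^\pm$ have difference quotients in $[\underline\lambda,\bar\lambda]$. Minima and maxima preserve this property, so it holds for $a_j^\pm$ and $\hat a_j$. In particular, $u\mapsto\hat a(u)$ is a bi-Lipschitz bijection.

Any two numbers $t_1,t_2\in[\underline\lambda,\bar\lambda]$ satisfy $|t_1-t_2|\le\gamma(t_1+t_2)$. Applying this in each channel gives
$$|\upsilon(u)-\upsilon(u')|\le\gamma|\hat a(u)-\hat a(u')| .\tag{27}$$
In the variable $\hat a$, equation (16) is therefore a fixed-point equation with contraction factor $\kappa\gamma<1$. It has a unique solution.

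The functions (11) are locally Lipschitz in $(x,\omega,P,\hat\Theta)$, uniformly in $u$, because $v$ ranges over a compact set. The map $u\mapsto\hat a(u)-\kappa\upsilon(u)\mathsf n$ has an inverse with Lipschitz constant $1/((1-\kappa\gamma)\underline\lambda)$. Hence the solution of (16) is locally Lipschitz in all the data.

*Step 2: the buffer bounds the error.* From (10), $Y=\Theta\psi$ and $P^{-1}=I+\int_0^t\psi\psi^T$. The matrices $\Theta-\hat\Theta$ and $\Theta P$ solve the same linear equation with the same initial value. Hence
$$\Theta-\hat\Theta=\Theta P,\qquad0\prec P\preceq I .\tag{28}$$
For every $v$ we have $\theta_j\varphi(u)=\theta_j\varphi(v)+\lambda_j(u_j-v_j)$. Together with (28), this gives $a_j^-(u_j)\le\theta_j\varphi(u)\le a_j^+(u_j)$ for every $u$. Therefore $|y^{(r)}-\hat a(u)|\le\upsilon$.

By (13), (15) and (16),
$$\dot s=-\alpha s+y^{(r)}-\hat a(u).\tag{29}$$
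The derivatives of $e$ up to order $r-1$ vanish at $t=0$. The filters $(\partial+\alpha)^{-1}$ and $(\partial+1)^{-1}$ have nonnegative impulse responses. Comparing (29) with (13) gives
$$|s|\le\sigma,\qquad|e|\le\rho\le\sup_{[0,t]}\sigma,\qquad|x-z|\le C\sup_{[0,t]}\sigma .\tag{30}$$

*Step 3: boundedness.* The constants in this step and in (30) do not depend on $\alpha$ or $\bar u$. Consider an interval starting at $0$ on which $\sigma\le1$. There $x$ and $b$ are bounded by a constant.

Taking $v=0$ in (11) and using Step 2 gives $|a_j^\pm(0)|\le3R|\varphi(0)|\le C$. So (27) implies $\upsilon\le\gamma|\hat a(u)|+C$. By (16) and (30), $|\hat a(u)|\le C+\alpha\sigma+\kappa|\dot\sigma|$. Therefore
$$\dot\sigma+\alpha\sigma=\upsilon\le\gamma\alpha\sigma+\kappa\gamma|\dot\sigma|+C_1 .$$
Whenever $\dot\sigma\ge0$, this reads $(1-\kappa\gamma)\dot\sigma+(1-\gamma)\alpha\sigma\le C_1$. Since $\sigma(0)=0$ and $\dot\sigma\ge-\alpha\sigma$, it follows that
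$$\alpha\sigma\le\frac{C_1}{1-\gamma},\qquad|\dot\sigma|\le C .\tag{31}$$
Thus $\underline\lambda|u|\le|\hat a(u)-\hat a(0)|\le C_2$.

Choose $\bar u=C_2/\underline\lambda$ and $\alpha>C_1/(1-\gamma)$. By (31), $\sigma$ never reaches one. The signals $\varphi$, $\psi$, $y_f$, $P$ and $\hat\Theta$ are then bounded, and the solution exists for all time.

*Step 4: safety.* There is $\rho_0>0$ such that
$$\zeta+\rho\big(\kappa\mathsf n(\zeta)+v\big)\in\mathcal S\qquad\text{for }\zeta\in\mathcal S,\ |v|\le1,\ 0\le\rho\le\rho_0 .\tag{32}$$
Indeed, for $\zeta$ near the boundary, the value of $h$ at this point is at least $h(\zeta)+\rho(\kappa-1)|\nabla h(\zeta)|-C\rho^2$, and $|\nabla h|$ is bounded below there. For the other $\zeta$, the claim follows from their positive distance to the boundary.

By (30) and (31), a sufficiently large $\alpha$ gives $\rho\le\rho_0$ and $|x-z|\le\varepsilon$. Since $y=\zeta+\kappa\rho\,\mathsf n(\zeta)+e$ and $|e|\le\rho$, (32) shows that $y\in\mathcal S$.

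*Step 5: convergence.* Constants may now depend on $\alpha$ and $\bar u$. All states have bounded derivatives. By Step 1 and Assumptions 2 and 4, $u$ and $\varphi=\varphi(u)$ are Lipschitz in time.

Put $f=P\psi$. Since $\frac d{dt}\operatorname{tr}P=-|f|^2$, we have $\int_0^\infty|f|^2\le d$. Moreover,
$$\dot f=P\varphi-(1+\psi^Tf)f\tag{33}$$
is bounded and Lipschitz. For each component, integration by parts and the Cauchy–Schwarz inequality give
$$\int_0^T\dot f_l^4=\big[f_l\dot f_l^3\big]_0^T-3\int_0^Tf_l\dot f_l^2\ddot f_l\le C+C\Big(\int_0^T\dot f_l^4\Big)^{1/2}.$$
Thus $\|\dot f\|_{\mathcal L_4}\le C$. As $f$ is bounded and square integrable, (33) gives $\|P\varphi\|_{\mathcal L_4}\le C$. Since $P\varphi$ is Lipschitz, Barbalat's lemma shows that it tends to zero.

Because $|u|\le\bar u$, we may take $v=u$ in (11). This gives $\upsilon\le\sqrt m\,R\,|P\varphi|$. Hence $\upsilon\to0$ and $\|\upsilon\|_{\mathcal L_4}\le C$.

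Finally, $(\rho,\dots,\rho^{(r-1)})$ and $(e,\dots,e^{(r-1)})$ are the states of stable linear filters whose inputs have norm at most $\upsilon$. They therefore tend to zero and have $\mathcal L_4$ norm at most $C$. By (14), the same holds for $x-z$, which proves (17). ∎
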